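# ON THE BANACH SPACES WHICH CARRY A CONTINUOUS UNIFORMLY QUASI-CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [14] calls a function $f$ uniformly quasi-convex if the midpoint of any two $\varepsilon$-separated points of $\{f\le d\}$ lies in $\{f\le d-\delta\}$, where $\delta>0$ may depend on the level $d$ as well as on $\varepsilon$. This dependence on the level distinguishes his notion from that of Poljak [12]. His convergence theorem concerns functions which are in addition convex. We ask what the definition implies by itself: *on which Banach spaces does a uniformly quasi-convex function exist?*

When the modulus is independent of the level, the answer is known. A bounded function on a ball which is uniformly convex, or uniformly quasi-convex with such a modulus, exists only in a superreflexive space; see Borwein, Guirao, Hájek and Vanderwerff [2] and Grelier and Raja [8]. For Tagawa's notion the answer is different. We prove that **a Banach space $X$ carries a continuous uniformly quasi-convex function if and only if its dentability index $D(X)$ is countable.** For separable $X$, this condition is the Radon–Nikodým property. Thus such a function exists on $\ell_1$, but not on $c_0$ or $L_1[0,1]$. When $D(X)$ is countable, these functions are even uniformly dense among the continuous quasi-convex functions with bounded sublevel sets.

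The closest earlier result is the theorem of Lancien [10] that a space with countable $D(X)$ has an equivalent locally uniformly convex norm. That conclusion does not characterize the hypothesis, as $c_0$ shows. Our theorem gives a characterization, and extends from finite to countable ordinals the correspondence between dentability and uniform convexity studied in [8]. The density statement may be compared with the approximation of a single convex body by locally uniformly convex bodies in [4]. Here all the sublevel sets have to be constructed together.

In Section 2 we prove that the condition on $D(X)$ is necessary as soon as the function is bounded above on some ball. We also prove that uniform continuity on some ball forces superreflexivity. Section 3 contains an interpolation method for convex functions, and Section 4 contains the main theorem. There we show as well that, if no regularity is demanded, every normed space carries a uniformly quasi-convex function. In Section 5 we determine the spaces carrying a continuous uniformly quasi-convex function whose minimizing sequences converge on every non-empty closed convex set. They are the reflexive spaces with countable $D(X)$.

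Two ideas are borrowed. Distances to the derived sets of the ball, summed with small weights, are the tool of [10]. Successive refinement of transfinite chains of convex sets is used, for a different purpose, by Deville and Madiedo [5].

## § 2. Uniformly quasi-convex functions and the dentability index.

Let $X\ne\{0\}$ be a real Banach space, with closed unit ball $B$ and open unit ball $U$. The first uncountable ordinal is denoted by $\omega_1$.

DEFINITION 2.1 ([14, Definition 2.1]). A function $f:X\to R$ is *uniformly quasi-convex* if to each $d\in R$ and $\varepsilon>0$ there corresponds $\delta(d,\varepsilon)>0$ such that

$$f(x)\le d,\quad f(y)\le d,\quad \|x-y\|\ge\varepsilon\quad\Longrightarrow\quad f\Big(\frac{x+y}2\Big)\le d-\delta(d,\varepsilon).$$

Such a function satisfies

$$f\Big(\frac{x+y}2\Big)<\max\{f(x),f(y)\}\qquad(x\ne y).\tag{2.1}$$

In particular, if it is continuous, its sublevel sets are closed and convex. The property is preserved by the substitution $x\mapsto z+rx$ with $r>0$.

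For a bounded set $K$, let $d_\varepsilon(K)$ be the set obtained by removing from $K$ every open half-space $S$ with $\operatorname{diam}(S\cap K)<\varepsilon$. We iterate this operation transfinitely, taking intersections at limit ordinals. The *dentability index* $D(X)$ is the supremum over $\varepsilon>0$ of the least ordinal $\alpha$ with $d_\varepsilon^\alpha(B)=\emptyset$. It is $\infty$ if no such ordinal exists for some $\varepsilon$.

The space $X$ has the Radon–Nikodým property if and only if $d_\varepsilon(K)\ne K$ for every non-empty bounded $K$ and every $\varepsilon>0$ (see [3]). For separable $X$ this is equivalent to $D(X)<\omega_1$ (see [1, Proposition 2.1]). Further, the following are equivalent: $X$ is superreflexive; $X$ has an equivalent uniformly convex norm; $D(X)\le\omega$ (see [6] and [1, Remark 3.5]).

It is convenient to use midpoints instead of half-spaces. Put

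$$M_\varepsilon(K)=\Big\{\frac{x+y}2\ \Big|\ x,y\in K,\ \|x-y\|\ge\varepsilon\Big\},\qquad m_\varepsilon(K)=\overline{\operatorname{conv}}\,M_\varepsilon(K).$$

For closed bounded convex $K$, define the iterates $m_\varepsilon^\alpha(K)$ as before. The following comparison is standard.

LEMMA 2.1. *For closed bounded convex $K$ we have $d_{2\varepsilon}(K)\subset m_\varepsilon(K)\subset d_{\varepsilon/2}(K)$. Hence $D(X)<\omega_1$ if and only if for every $\varepsilon>0$ there is $\alpha<\omega_1$ with $m_\varepsilon^\alpha(B)=\emptyset$.*

PROOF. A point of $K\setminus m_\varepsilon(K)$ lies in an open half-space $S$ which misses $m_\varepsilon(K)$. The convex set $S\cap K$ then has diameter at most $\varepsilon$. This gives the first inclusion.

An open half-space $S$ which meets $m_\varepsilon(K)$ contains a point $(x+y)/2$ with $x,y\in K$ and $\|x-y\|\ge\varepsilon$. It therefore contains $x$ or $y$ as well, and $\operatorname{diam}(S\cap K)\ge\varepsilon/2$. This gives the second inclusion.

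Both operations are monotone in $K$, so the inclusions pass to all iterates. Since it suffices to consider $\varepsilon=1/n$, the last assertion follows. Q. E. D.

PROPOSITION 2.1. *If a uniformly quasi-convex function $f$ on $X$ is bounded above on some ball, then $D(X)<\omega_1$. The hypothesis of boundedness holds whenever $f$ is Borel measurable, and in particular whenever $f$ is lower semicontinuous.*

PROOF. We may assume that $f$ is bounded above on $2U$. Fix $\varepsilon>0$, put $K_\alpha=m_\varepsilon^\alpha(B)$, and suppose that $K_\alpha\ne\emptyset$ for all $\alpha<\omega_1$. The real numbers

$$e_\alpha=\sup\{f(x)\mid x\in K_\alpha+U\}$$

are non-increasing in $\alpha$.

Convex combinations of points of $M_\varepsilon(K_\alpha)$ with dyadic rational coefficients are dense in $K_{\alpha+1}$, and $U$ is open. So every $x\in K_{\alpha+1}+U$ can be written as

$$x=2^{-n}\sum_{i=1}^{2^n}(z_i+u),\qquad z_i\in M_\varepsilon(K_\alpha),\quad u\in U.$$

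Each $z_i+u$ belongs to $M_\varepsilon(K_\alpha+U)$, whence $f(z_i+u)\le e_\alpha-\delta(e_\alpha,\varepsilon)$. Repeated use of (2.1) gives the same bound for $f(x)$. Thus

$$e_{\alpha+1}\le e_\alpha-\delta(e_\alpha,\varepsilon).\tag{2.2}$$

The intervals $(e_{\alpha+1},e_\alpha)$, $\alpha<\omega_1$, are then non-empty and pairwise disjoint, which is impossible.

If $f$ is Borel measurable, some set $A=\{f\le n\}$ is a non-meagre Borel set. By Pettis' theorem [11], the sum of two non-meagre Borel sets has an interior point. Since $(A+A)/2\subset A$ by (2.1), the set $A$ contains a ball. Q. E. D.

PROPOSITION 2.2. *The space $X$ carries a uniformly quasi-convex function which is uniformly continuous on some ball if and only if $X$ is superreflexive.*

PROOF. A uniformly convex norm is uniformly quasi-convex [14, Lemma 3.14]. Conversely, let $f$ be uniformly quasi-convex and uniformly continuous on $3U$.

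Take distinct $x_0,x_1\in U$ with $f(x_1)\le f(x_0)=d$. By (2.1), $f<d$ at the points $x_0+2^{-j}(x_1-x_0)$, $j\ge1$. These points tend to $x_0$, so one of them, say $z$, satisfies

$$d-\delta(d,2)<f(z)<d.$$

Put $S=\{u\in X\mid f(z+u)\le d,\ f(z-u)\le d\}$. The lower bound on $f(z)$ shows that $S\subset U$. The upper bound shows that $S$ is a neighbourhood of $0$. Moreover $S$ is symmetric and closed, and it is convex by (2.1). It is therefore the unit ball of an equivalent norm.

Given $\varepsilon>0$, choose $\gamma\in(0,1)$ such that $|f(a)-f(b)|\le\delta(d,\varepsilon)$ whenever $a,b\in3U$ and $\|a-b\|\le\gamma$. If $w\in M_\varepsilon(S)$, then $f(z\pm w)\le d-\delta(d,\varepsilon)$, and hence $(1+\gamma)w\in S$. The new norm is thus uniformly convex. Q. E. D.

REMARK. A continuous convex function is locally Lipschitz. So continuous functions which are uniformly convex in the sense of [14, Definition 3.1] exist exactly in the superreflexive spaces.

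Superreflexivity also follows, in Proposition 2.1, if each $\delta(\cdot,\varepsilon)$ is bounded away from zero on bounded intervals. Indeed, $e_\alpha\ge f(0)$ as long as $K_\alpha\ne\emptyset$, so (2.2) allows only finitely many steps. Outside the superreflexive spaces, then, the dependence of $\delta$ on $d$ is essential.

## § 3. Ladders of convex functions.

In this section we interpolate between two convex functions under the following hypothesis.

ASSUMPTION D. $D(X)<\omega_1$.

Let $\Omega$ be an open ball centred at $0$, and let $\mathcal C$ be the set of bounded convex functions on $\Omega$. Each $g\in\mathcal C$ is continuous, and at each point of $\Omega$ it has a continuous affine minorant which agrees with it at that point. In particular $g$ is weakly lower semicontinuous on $\Omega$. Inequalities between functions are pointwise. Thus $g<h$ means that $g(x)<h(x)$ for every $x$, and no uniform gap is implied.

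DEFINITION 3.1. For $g,h\in\mathcal C$ we write $g\to_\varepsilon h$ if $g\le h$ and

$$h\Big(\frac{x+y}2\Big)\le\frac{g(x)+g(y)}2\qquad\text{for all }x,y\in\Omega\text{ with }\|x-y\|\ge\varepsilon.$$

An *$\varepsilon$-ladder from $g$ to $h$* is a family $(g_\alpha)_{\alpha\le\beta}$ in $\mathcal C$, with $\beta<\omega_1$, such that

- $g_0=g$ and $g_\beta=h$;
- $g_\alpha\to_\varepsilon g_{\alpha+1}$ for $\alpha<\beta$;
- $g_\lambda=\sup_{\alpha<\lambda}g_\alpha$ for every limit ordinal $\lambda\le\beta$.

We call $\beta$ its *length*. The ladder is *strict* if $g_\alpha<g_{\alpha+1}$ for all $\alpha<\beta$.

Two rules follow at once from the definition.

(R1) We always have $g\to_\varepsilon g$. Relations of the form $g\to_\varepsilon h$ may be multiplied by non-negative constants, added (also in uniformly convergent series), and combined by taking the maximum of both sides.

(R2) If $g\to_\varepsilon h$, and $g',h'\in\mathcal C$ satisfy $g\le g'\le h'\le h$, then $g'\to_\varepsilon h'$.

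Our first aim is an $\varepsilon$-ladder from the constant $0$ to the constant $1$. For this purpose we may assume that $\Omega=U$ and $0<\varepsilon\le1$. Define convex functions $p_\alpha:U\to[0,1]$, $\alpha<\omega_1$, as follows. Put $p_0=0$, and take suprema at limit ordinals. Let $p_{\alpha+1}$ be the supremum of all convex $v:U\to[0,1]$ such that

$$v\Big(\frac{x+y}2\Big)\le\frac{p_\alpha(x)+p_\alpha(y)}2\qquad(x,y\in U,\ \|x-y\|\ge\varepsilon).\tag{3.1}$$

The function $p_\alpha$ is itself such a $v$, so $p_\alpha\to_\varepsilon p_{\alpha+1}$.

Let $V$ be the set of convex $v:U\to[0,1]$ such that $v\le p_\alpha$ for some $\alpha<\omega_1$. It is closed under countable suprema. The next lemma allows us to discard a constant factor at every stage of a transfinite induction.

LEMMA 3.1. *Let $v:U\to[0,1]$ be convex and $0<c<1$. If $cv\in V$, then $v\in V$.*

PROOF. Let $cv\le p_\beta$. We claim that

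$$cv+(1-c)p_\alpha\le p_{\beta+\alpha}\qquad(\alpha<\omega_1).\tag{3.2}$$

This holds for $\alpha=0$ and passes to limit ordinals. Suppose that it holds for $\alpha$. The convex function $cv+(1-c)p_{\alpha+1}$ has values in $[0,1]$, and by (R1) it satisfies (3.1) with $p_{\beta+\alpha}$ on the right. It is therefore at most $p_{\beta+\alpha+1}$. This proves (3.2).

By (3.2), $tv\in V$ implies $(c+(1-c)t)v\in V$ for $0\le t\le1$. Hence $(1-(1-c)^n)v\in V$ for all $n$, and the supremum $v$ belongs to $V$. Q. E. D.

LEMMA 3.2. *Under Assumption* D, *there is an $\varepsilon$-ladder from $0$ to $1$.*

PROOF. We must show that $1\in V$. Put $K_\alpha(r)=m_{\varepsilon/2}^\alpha(rB)$. These sets are closed, convex and symmetric. Since $m_{\varepsilon/2}^\alpha$ is monotone and commutes with translations,

$$K_\alpha(r)+sB\subset K_\alpha(r+s)\qquad(r,s>0).\tag{3.3}$$

For $x\in U$, let $v_{\alpha,r}(x)=\operatorname{dist}(x,K_\alpha(r))$ if $K_\alpha(r)\ne\emptyset$, and let $v_{\alpha,r}(x)=1$ otherwise. A non-empty $K_\alpha(r)$ contains $0$, so $v_{\alpha,r}$ is a convex function with values in $[0,1]$. We prove by induction on $\alpha<\omega_1$ that

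$$v_{\alpha,r}\in V\qquad\text{for all }r>1.$$

For $\alpha=0$ the function is zero.

*Successor step.* Suppose that $v_{\alpha,r}\le p_\beta$. Let $x,y\in U$ satisfy $\|x-y\|\ge\varepsilon$, and put $a=(v_{\alpha,r}(x)+v_{\alpha,r}(y))/2$.

If $a<\varepsilon/4$, then $K_\alpha(r)\ne\emptyset$. For all small $\gamma>0$ we can choose $x',y'\in K_\alpha(r)$ with

$$\|x-x'\|+\|y-y'\|<2a+\gamma<\varepsilon/2.$$

Then $\|x'-y'\|\ge\varepsilon/2$, so $(x'+y')/2\in K_{\alpha+1}(r)$. Letting $\gamma\to0$, we obtain $v_{\alpha+1,r}((x+y)/2)\le a$.

If $a\ge\varepsilon/4$, we simply use $v_{\alpha+1,r}\le1$. In both cases

$$\frac\varepsilon4\,v_{\alpha+1,r}\Big(\frac{x+y}2\Big)\le a\le\frac{p_\beta(x)+p_\beta(y)}2.$$

Hence $(\varepsilon/4)v_{\alpha+1,r}\le p_{\beta+1}$, and Lemma 3.1 gives $v_{\alpha+1,r}\in V$.

*Limit step.* Let $\lambda<\omega_1$ be a limit ordinal and $r>1$. Choose $s\in(0,1)$ with $r-s>1$. By the induction hypothesis, $v=\sup_{\alpha<\lambda}v_{\alpha,r-s}$ belongs to $V$.

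If $v(x)<s$, then (3.3) gives $x\in K_\alpha(r)$ for all $\alpha<\lambda$, so that $v_{\lambda,r}(x)=0$. If $v(x)\ge s$, then $s\,v_{\lambda,r}(x)\le s\le v(x)$. Thus $s\,v_{\lambda,r}\le v$ everywhere, and Lemma 3.1 gives $v_{\lambda,r}\in V$.

Finally, by Lemma 2.1, the set $K_\alpha(2)=2\,m_{\varepsilon/4}^\alpha(B)$ is empty for some $\alpha<\omega_1$. For this $\alpha$ we have $1=v_{\alpha,2}\in V$. Q. E. D.

From now on, $\Omega$ and $\varepsilon>0$ are again arbitrary.

LEMMA 3.3. *Under Assumption* D, *if $g,h\in\mathcal C$ and $g\le h$, there is an $\varepsilon$-ladder from $g$ to $h$.*

PROOF. Let $(p_\alpha)_{\alpha\le\beta}$ be an $\varepsilon$-ladder from $0$ to $1$, and let $t=\sup(h-g)$. By (R1), the functions

$$u_\alpha=\max\{g,\ h+t(p_\alpha-1)\}$$

form an $\varepsilon$-ladder. Clearly $u_0=g$ and $u_\beta=h$. Q. E. D.

These ladders need not be strict, and strictness is what will yield continuity in Section 4. We obtain it by means of the following notion.

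DEFINITION 3.2. A function $g\in\mathcal C$ is *round* if for every $\varepsilon>0$ there is $r\in\mathcal C$ with $g<r$ and $g\to_\varepsilon r$.

If $g$ is round, $c>0$ and $k\in\mathcal C$, then $cg+k$ is round by (R1). The restriction of a round function to a smaller ball is also round.

LEMMA 3.4. *Under Assumption* D, *if $g,h\in\mathcal C$ and $g<h$, there is a round function $q$ with $g<q<h$.*

PROOF. For each $n\ge1$, take a $(1/n)$-ladder $(u^n_\alpha)_{\alpha\le\beta_n}$ from $g$ to $h$. Choose positive numbers $a_{n,\alpha}$ $(n\ge1,\ \alpha<\beta_n)$ with sum $1$, and put

$$q_0=\sum_n\sum_{\alpha<\beta_n}a_{n,\alpha}u^n_\alpha.$$

Fix $n$. Let $r_n$ be the sum obtained by replacing $u^n_\alpha$ with $u^n_{\alpha+1}$, for this $n$ and all $\alpha<\beta_n$. Then $q_0\to_{1/n}r_n$ by (R1).

For each $x$, the least $\alpha$ with $u^n_\alpha(x)>g(x)$ exists, and it is a successor ordinal. Hence some term of the sum increases strictly at $x$, and $q_0(x)<r_n(x)$. Thus $q_0$ is round. Since $g\le q_0\le h$, we may take $q=(g+q_0+h)/3$. Q. E. D.

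LEMMA 3.5. *Let $g\in\mathcal C$ be round.*

i) *For $x_0\in\Omega$ and $\rho>0$, there is a continuous affine function $\ell$ such that the set $W=\{x\in\Omega\mid\ell(x)>g(x)\}$ contains $x_0$ and has diameter at most $\rho$.*

ii) *If $h\in\mathcal C$, $g<h$ and $\varepsilon>0$, there is $r\in\mathcal C$ with $g<r\le h$ and $g\to_\varepsilon r$.*

PROOF. i) Take $r>g$ with $g\to_\rho r$, and a continuous affine $\ell\le r$ with $\ell(x_0)=r(x_0)$. Then $x_0\in W$. If $x,y\in W$ and $\|x-y\|\ge\rho$, we would have

$$\ell\Big(\frac{x+y}2\Big)>\frac{g(x)+g(y)}2\ge r\Big(\frac{x+y}2\Big),$$

contrary to $\ell\le r$.

ii) Take $r_0>g$ with $g\to_\varepsilon r_0$, and put $k=\min\{r_0,h\}$. Let $r$ be the supremum of all convex minorants of $k$. Then $g\le r\le k$, and $g\to_\varepsilon r$ by (R2).

It remains to show that $r(x_0)>g(x_0)$ for each $x_0\in\Omega$. By continuity, there are $c,\rho>0$ such that $k-g\ge c$ on $\Omega\cap(x_0+\rho B)$. Choose $\ell$ as in i). For $0<t<1$, the convex function

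$$(1-t)g+t\max\{g,\ell\}$$

equals $g$ outside $W$ and exceeds $g$ at $x_0$. Since $\ell-g$ is bounded, this function is a minorant of $k$ for small $t$. Q. E. D.

LEMMA 3.6. *Under Assumption* D, *let $g<h$ be round. Then there is a strict $\varepsilon$-ladder from $g$ to $h$ which consists of round functions and whose length is a limit ordinal.*

PROOF. Let $(u_\alpha)_{\alpha\le\beta}$ be an $\varepsilon$-ladder from $g$ to $h$, and let $r$ be given by Lemma 3.5 ii). Choose positive numbers $a_\gamma$ $(\gamma<\beta)$ with sum $1/2$, and put

$$\tau_\alpha=\sum_{\gamma<\alpha}a_\gamma,\qquad w_\alpha=(1-\tau_\alpha)g+\tau_\alpha r.$$

By (R2), $(w_\alpha)_{\alpha\le\beta}$ is a strict $\varepsilon$-ladder. Its members are round, because $g$ is round. Therefore the functions $(u_\alpha+w_\alpha)/2$ form a strict $\varepsilon$-ladder of round functions from $g$ to $g^*=(h+w_\beta)/2$. Moreover

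$$\frac{g+h}2\le g^*<h.$$

Repeat the construction with $g^*$ in place of $g$, and so on. We obtain round functions $g=g^{(0)}<g^{(1)}<\cdots<h$ with $h-g^{(j)}\le2^{-j}(h-g)$, consecutive ones being joined by strict $\varepsilon$-ladders of round functions. Place these ladders one after another, and add $h=\sup_jg^{(j)}$ as the last member. Q. E. D.

We now treat all $\varepsilon$ simultaneously.

PROPOSITION 3.1. *Under Assumption* D, *let $g<h$ be round and let $a<b$ be real numbers. There is a family $(G_t)_{a\le t\le b}$ in $\mathcal C$ with the following properties.*

i) *$G_a=h$, $G_b=g$, and $G_t<G_s$ for $s<t$.*

ii) *$G_t=\sup_{s>t}G_s$ for $a\le t<b$.*

iii) *For $a<t\le b$ and $\varepsilon>0$, there is $s\in[a,t)$ with $G_t\to_\varepsilon G_s$.*

PROOF. Put $\mathcal G_0=\{g,h\}$. Suppose that $\mathcal G_{n-1}$ is a countable set of round functions, well ordered by $<$, with first member $g$ and last member $h$. Between each member other than $h$ and its successor, insert a strict $(1/n)$-ladder given by Lemma 3.6. Call the resulting set $\mathcal G_n$. It is a set of the same kind.

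By induction, for $n\ge1$ the increasing enumeration of $\mathcal G_n$ is a $(1/n)$-ladder. Indeed, any two consecutive members are consecutive in an inserted ladder. A limit member is a limit member either of an inserted ladder or of $\mathcal G_{n-1}$, so it is the supremum of its predecessors.

The inserted ladders have limit length. Hence every member of $\mathcal G_{n-1}$ other than $g$ is the supremum of the smaller members of $\mathcal G_n$.

The union $\mathcal G=\bigcup_n\mathcal G_n$ is a countable, densely ordered set with two end points. By Cantor's theorem, there is an order-reversing bijection $t\mapsto G_t$ from

$$E=\{a+\theta(b-a)\mid 0\le\theta\le1,\ \theta\text{ rational}\}$$

onto $\mathcal G$. By the preceding paragraph,

$$G_t=\sup\{G_s\mid s\in E,\ s>t\}$$

for $t\in E\setminus\{b\}$. Use this formula to define $G_t$ for the remaining $t\in[a,b)$. Then i) and ii) hold, since $E$ is dense in $[a,b]$.

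To prove iii), take $n\ge1/\varepsilon$. Among the members of $\mathcal G_n$ whose index is less than $t$, let $G_s$ be the least function. There is such a member, namely $h$, and $G_s\ne g$. All predecessors of $G_s$ in $\mathcal G_n$ have index at least $t$, so their supremum is at most $G_t<G_s$. Consequently $G_s$ is not a limit member. It has an immediate predecessor $G_{t'}$, with $t'\ge t$.

Now $G_{t'}\to_\varepsilon G_s$ and $G_{t'}\le G_t\le G_s$. Rule (R2) gives $G_t\to_\varepsilon G_s$. Q. E. D.

## § 4. Existence of continuous uniformly quasi-convex functions.

We now use the zero sublevel sets of the families just constructed as the sublevel sets of one function on $X$.

THEOREM 4.1. *Let $X$ be a Banach space with $D(X)<\omega_1$. Let $F:X\to R$ be continuous, with all sets $\{F\le d\}$ bounded and convex, and let $\eta>0$. Then there is a continuous uniformly quasi-convex function $f$ on $X$ such that $|f-F|\le2\eta$. It may be chosen so that*

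$$x_n\to x\text{ weakly},\quad\limsup_nf(x_n)\le f(x)\quad\Longrightarrow\quad\|x_n-x\|\to0.\tag{4.1}$$

PROOF. *Step 1. A sequence of convex bodies.* We define sets $A_k$ and numbers $t_k$ for all integers $k$.

Case 1: $F$ is unbounded below. Put $A_k=\{F\le k\eta\}$ and $t_k=k\eta$ for all $k$, and let $I=R$.

Case 2: $F$ is bounded below. We may assume that $\inf F=0$. Use the formulas of Case 1 for $k\ge1$. Choose a closed ball $z+\rho B\subset\operatorname{int}A_1$, and for $k\le0$ put

$$A_k=z+2^k\rho B,\qquad t_k=2^{k-1}\eta.$$

Let $I=(0,\infty)$.

In both cases the $A_k$ are non-empty, closed, bounded and convex. They satisfy $A_k\subset\operatorname{int}A_{k+1}$ and cover $X$. Also $I=\bigcup_k[t_k,t_{k+1}]$.

Put

$$\sigma_k(x)=\sup\Big\{\varphi(x)-\sup_{A_k}\varphi\ \Big|\ \varphi\in X^*,\ \|\varphi\|=1\Big\}.$$

This function is convex and Lipschitz. It is positive outside $A_k$, non-positive on $A_k$, and negative on $\operatorname{int}A_k$. Moreover $\sigma_{k+1}\le\sigma_k$.

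Choose $c_k\in(0,1)$ strictly decreasing in $k$, and put $\Phi_k=\sigma_k+c_k|\sigma_k|$. The function $s\mapsto s+c_k|s|$ is convex and strictly increasing. So $\Phi_k$ is convex and Lipschitz, and

$$\{\Phi_k\le0\}=A_k,\qquad\Phi_{k+1}<\Phi_k.$$

To check the strict inequality, note that where $\sigma_{k+1}\ne0$ it follows from $c_{k+1}<c_k$ and $\sigma_{k+1}\le\sigma_k$. A point with $\sigma_{k+1}=0$ lies outside $\operatorname{int}A_{k+1}$, hence outside $A_k$, and there $\Phi_k>0=\Phi_{k+1}$.

*Step 2. Interpolation.* Choose open balls $\Omega_k$ centred at $0$, with $A_{k+2}\subset\Omega_k\subset\Omega_{k+1}$. By Lemma 3.4, there is a round function $q_k$ on $\Omega_{k+1}$ with $\Phi_{k+1}<q_k<\Phi_k$. The three functions $q_{k+1}<q_k<q_{k-1}$ are all defined and round on $\Omega_k$.

Apply Proposition 3.1 on $\Omega_k$, with $g=q_{k+1}$, $h=q_{k-1}$ and $[a,b]=[t_k,t_{k+1}]$. Denote the resulting family by $(G^k_t)$, and put

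$$C_t=\{x\in\Omega_k\mid q_k(x)+G^k_t(x)\le0\}\qquad(t_k\le t\le t_{k+1}).$$

Since $q_k+G_t^k\ge q_k+q_{k+1}>2\Phi_{k+2}$, the set $C_t$ lies in the closed subset $A_{k+2}$ of $\Omega_k$. It is therefore closed and convex in $X$.

The two definitions of $C_{t_k}$ agree, because both give $\{x\in A_{k+1}\mid q_k(x)+q_{k-1}(x)\le0\}$. Indeed, $2\Phi_{k+1}<q_k+q_{k-1}<2\Phi_{k-1}$ on $\Omega_k$, and $A_{k+1}\subset\Omega_{k-1}$. These inequalities also give

$$A_{k-1}\subset C_{t_k}\subset A_{k+1}.\tag{4.2}$$

The three assertions of Proposition 3.1 yield, in turn, the following properties for $t\in I$.

(a) $C_s\subset\operatorname{int}C_t$ for $s\in I$ with $s<t$.

(b) $C_t=\bigcap_{s>t}C_s$.

(c) For every $\varepsilon>0$ there is $s\in I$ with $s<t$ and $M_\varepsilon(C_t)\subset C_s$.

For (a), it suffices to consider $s,t$ in the same interval $[t_k,t_{k+1}]$. Then $C_s$ lies in the open set $\{q_k+G_t^k<0\}$. For (b), choose $k$ with $t_k\le t<t_{k+1}$. For (c), choose $k$ with $t_k<t\le t_{k+1}$, and observe that $G^k_t\to_\varepsilon G^k_s$ implies $q_k+G^k_t\to_\varepsilon q_k+G^k_s$.

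*Step 3. The function.* Put

$$f(x)=\inf\{t\in I\mid x\in C_t\}.$$

By (4.2), $f$ is real-valued. In Case 2 it is non-negative and vanishes only at $z$. For $t\in I$, properties (a) and (b) give

$$\{f\le t\}=C_t,\qquad\{f<t\}=\bigcup_{s\in I,\ s<t}\operatorname{int}C_s.$$

Hence $f$ is continuous.

By (c), the condition of Definition 2.1 holds at every level $t\in I$, with $\delta(t,\varepsilon)=t-s$. At a level outside $I$ the sublevel set has at most one point, and the condition is vacuous. Thus $f$ is uniformly quasi-convex.

For all $k$ in Case 1, and for $k\ge1$ in Case 2, (4.2) shows that

$$f(x)\le k\eta\ \Rightarrow\ F(x)\le(k+1)\eta,\qquad F(x)\le k\eta\ \Rightarrow\ f(x)\le(k+1)\eta.$$

Taking the least admissible $k$ in each implication, we obtain $|f-F|\le2\eta$.

*Step 4. Proof of* (4.1). Let $x_n$ and $x$ satisfy the hypothesis of (4.1), and put $d=f(x)$. If $d\notin I$, we are in Case 2 and $x=z$. The conclusion then follows from (4.2), since $\operatorname{diam}A_k\to0$ as $k\to-\infty$.

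Otherwise, let $t_k\le d<t_{k+1}$. By (2.1), $f<d$ on $\operatorname{int}C_d$. So $x$ is not an interior point of $C_d$, and therefore $q_k(x)+G^k_d(x)=0$.

For $d<t\le t_{k+1}$, the points $x_n$ eventually belong to $C_t$. Since $G_t^k$ is weakly lower semicontinuous,

$$\limsup_nq_k(x_n)\le-\liminf_nG^k_t(x_n)\le-G^k_t(x).$$

Letting $t\downarrow d$ and using Proposition 3.1 ii), we get $\limsup_nq_k(x_n)\le q_k(x)$.

Given $\gamma>0$, Lemma 3.5 i) supplies a continuous affine $\ell$ such that $W=\{\ell>q_k\}$ contains $x$ and has diameter at most $\gamma$. Since $\ell(x_n)\to\ell(x)>q_k(x)$, the points $x_n$ eventually belong to $W$. Thus $\|x_n-x\|\le\gamma$ for large $n$. Q. E. D.

THEOREM 4.2. *For a Banach space $X$, the following conditions are equivalent.*

i) *$D(X)<\omega_1$.*

ii) *Every continuous quasi-convex function on $X$ with bounded sublevel sets is a uniform limit of continuous uniformly quasi-convex functions.*

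iii) *$X$ carries a continuous uniformly quasi-convex function.*

iv) *$X$ carries a Borel measurable uniformly quasi-convex function.*

v) *$X$ carries a uniformly quasi-convex function which is bounded above on some ball.*

*If $X$ is separable, these conditions hold if and only if $X$ has the Radon–Nikodým property.*

PROOF. Theorem 4.1 gives i) ⇒ ii). Applying ii) to the norm gives iii), and iii) ⇒ iv) is trivial. Proposition 2.1 gives iv) ⇒ v) ⇒ i). The last assertion follows from the characterization of $D(X)<\omega_1$ recalled in Section 2. Q. E. D.

On $\ell_1$, for example, continuous uniformly quasi-convex functions approximate the norm uniformly. By Proposition 2.2, none of them is uniformly continuous on any ball.

The boundedness in v) cannot be omitted.

COROLLARY 4.1. *Every real normed space $Y$ carries a function, not necessarily continuous, which is quasi-convex and satisfies the condition of Definition* 2.1.

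PROOF. We may assume that $Y\ne\{0\}$. Let $\Gamma$ be a Hamel basis of $Y$ consisting of unit vectors. The coordinate map $T:Y\to\ell_1(\Gamma)$ is linear and satisfies $\|Ty\|\ge\|y\|$. If $f$ is a continuous uniformly quasi-convex function on $\ell_1(\Gamma)$, then $f\circ T$ has the required properties. So it suffices to check that $D(\ell_1(\Gamma))<\omega_1$.

The space $\ell_1(\Gamma)$ has the Radon–Nikodým property [3]. This settles the case of countable $\Gamma$. Otherwise, fix a countably infinite $\Gamma_0\subset\Gamma$ and $\varepsilon>0$, and put $K_\alpha=m_\varepsilon^\alpha(B_{\ell_1(\Gamma)})$. The sets $K_\alpha\cap\ell_1(\Gamma_0)$ form a decreasing family of closed subsets of a separable space. Hence, for some $\alpha<\omega_1$,

$$K_\alpha\cap\ell_1(\Gamma_0)=K_{\alpha+1}\cap\ell_1(\Gamma_0).$$

Both $K_\alpha$ and $K_{\alpha+1}$ are invariant under permutations of $\Gamma$, and every vector is carried into $\ell_1(\Gamma_0)$ by some permutation. Thus $K_\alpha=K_{\alpha+1}$. By Lemma 2.1 and the Radon–Nikodým property, $K_\alpha$ is empty. Q. E. D.

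## § 5. An application to the convergence of minimizing sequences.

Consider the following property of a function $f:X\to R$.

(W) On every non-empty closed convex set $H\subset X$, the function $f$ has a unique minimum point, and every minimizing sequence in $H$ converges to it in norm.

Theorem 4.1 of [14] obtains (W) for convex, uniformly quasi-convex functions under hypotheses which imply continuity. By Proposition 2.2, it applies only in superreflexive spaces. For norms, (W) is a classical property studied by Fan and Glicksberg [7], and it holds for every locally uniformly convex norm on a reflexive space. We determine where (W) is compatible with continuity and uniform quasi-convexity.

THEOREM 5.1. *A Banach space $X$ carries a continuous uniformly quasi-convex function with property* (W) *if and only if $X$ is reflexive and $D(X)<\omega_1$. In that case, every continuous quasi-convex function on $X$ with bounded sublevel sets is a uniform limit of such functions. In particular, these conclusions hold in every separable reflexive space.*

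PROOF. Let $X$ be reflexive with $D(X)<\omega_1$, and let $f$ be any function furnished by Theorem 4.1. Its sublevel sets are bounded, closed and convex, and hence weakly compact.

Let $(x_n)$ be a minimizing sequence in $H$. Every subsequence has a further subsequence which converges weakly to a point $x\in H$. This point lies in $\{f\le t\}$ for all $t>\inf_Hf$, so it is a minimum point. The minimum point is unique by (2.1). By (4.1), the further subsequence converges to it in norm. Hence the whole sequence does, and (W) holds.

Conversely, let $f$ be continuous and uniformly quasi-convex, with property (W). Then $D(X)<\omega_1$ by Proposition 2.1. Apply (W) with $H=X$. Since minimizing sequences converge, the set $C=\{f\le d\}$ is bounded for some $d>\inf f$. It is closed and convex, and it has an interior point.

Let $\varphi\in X^*$ be non-zero, and put $M=\sup_C\varphi$. Let $x$ minimize $f$ on $H=\{\varphi\ge M\}$. We claim that $x\in C$. Suppose instead that $f(x)>d$. Choose $v$ with $\varphi(v)=1$, and $y_n\in C$ with $\theta_n=M-\varphi(y_n)\to0$. The points

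$$w_n=\frac{(x+\theta_nv)+y_n}2$$

satisfy $\varphi(w_n)=(\varphi(x)+M)/2\ge M$, so they belong to $H$. Also

$$f(w_n)\le\max\{f(x+\theta_nv),\,d\}\longrightarrow f(x).$$

By (W), $w_n\to x$. Therefore $y_n\to x$ and $x\in C$, a contradiction.

Thus every $\varphi\in X^*$ attains its supremum on $C$. By James' theorem [9], a closed bounded convex set with this property is weakly compact. Since $C$ contains a ball, $X$ is reflexive.

Finally, a reflexive space has the Radon–Nikodým property, so a separable one satisfies $D(X)<\omega_1$. Q. E. D.

REMARK. The theorem applies to $(\sum_n\ell_1^n)_{\ell_2}$. This space is not superreflexive, so no continuous convex function on it is uniformly quasi-convex.

Reflexivity alone does not suffice. Szlenk [13] constructed separable reflexive spaces $X_\alpha$ $(\alpha<\omega_1)$ whose Szlenk indices are unbounded in $\omega_1$. For a reflexive space, the dentability index of the dual is at least the Szlenk index of the space, and $D$ does not increase on passing to a subspace (see [1]). The $\ell_2$-sum of the spaces $X_\alpha^*$ is therefore reflexive and has uncountable dentability index. By Theorem 4.2, it carries no Borel measurable uniformly quasi-convex function.

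## References

[1] E. BASSET, G. LANCIEN and A. PROCHÁZKA, *On metric characterizations of tree and fragmentability indices of Banach spaces*, arXiv:2605.28311 (2026).

[2] J. BORWEIN, A. J. GUIRAO, P. HÁJEK and J. VANDERWERFF, *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc., 137 (2009), pp. 1081–1091.

[3] R. D. BOURGIN, Geometric Aspects of Convex Sets with the Radon–Nikodým Property, Lecture Notes in Math. 993, Springer, 1983.

[4] L. CHENG, W. HE, C. LIU and Z. YU, *On strengthened versions of Klee's convex body problem in Banach spaces*, arXiv:2606.07370 (2026).

[5] R. DEVILLE and Ó. MADIEDO, *A characterization of the Radon–Nikodym property*, arXiv:1303.1721 (2013).

[6] P. ENFLO, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., 13 (1972), pp. 281–288.

[7] K. FAN and I. GLICKSBERG, *Some geometric properties of the spheres in a normed linear space*, Duke Math. J., 25 (1958), pp. 553–568.

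[8] G. GRELIER and M. RAJA, *On uniformly convex functions*, arXiv:2102.03086 (2021).

[9] R. C. JAMES, *Weakly compact sets*, Trans. Amer. Math. Soc., 113 (1964), pp. 129–140.

[10] G. LANCIEN, *Dentability indices and locally uniformly convex renormings*, Rocky Mountain J. Math., 23 (1993), pp. 635–647.

[11] B. J. PETTIS, *On continuity and openness of homomorphisms in topological groups*, Ann. of Math., 52 (1950), pp. 293–308.

[12] B. T. POLJAK, *Existence theorems and convergence of minimizing sequences in extremum problems with restrictions*, Soviet Mathematics, 7 (1966), pp. 72–75.

[13] W. SZLENK, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math., 30 (1968), pp. 53–61.

[14] S. TAGAWA, *On a convergence of minimizing sequences for uniformly convex functions*, Bull. Math. Statist., 17 (1976), pp. 1–16.
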